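# The Price of Index-Free Mixing: A Sharp Index–Value Tradeoff for One-Hop Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Index-free gossip draws its matchings and coordinate supports from public randomness. We determine what this restriction costs. Suppose $N$ agents must shrink their disagreement by a factor $\varepsilon$ through masked pair averages, and may spend $b$ bits per agent and coordinate to describe a state-dependent schedule. On the complete graph, the optimal number of values sent per agent and coordinate is

$$\log_2\Big(1+\min\Big\{N,\ \frac{\ln(1+b/\varepsilon^2)}{b}\Big\}\Big)$$

up to an **additive** constant, for $0\le b\le\log_2N$ and $1\le\log_2(1/\varepsilon)\le N^{1-\delta}$, with $\delta>0$ fixed. Random perfect matchings are therefore optimal among index-free schedules until $\varepsilon^2=1/N$. One index bit per agent and coordinate reduces their $\log(1/\varepsilon)$ cost to $\log\log(1/\varepsilon)$. In this range, the largest possible saving from indices is a factor $\Theta(\log N)$. Rings behave differently: the optimal cost is $\Theta(N^2\log(1/\varepsilon))$ with no indices and with unlimited indices.

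## 1 Introduction

Sparse decentralized learning keeps local models in agreement by averaging a few coordinates at a time. Let the rows of $X\in\mathbb R^{N\times d}$ be the agents' states. We study repeated steps of the form

$$X\leftarrow X-\frac12\sum_{e\in M}L_eXP_e, \tag{1}$$

where $M$ is a matching, $L_e=(e_i-e_j)(e_i-e_j)^\top$ for $e=\{i,j\}$, and $P_e$ projects onto the coordinates exchanged on $e$.

The ZO-COSMO method of Zhang et al. (2026) generates $M$ and $P_e$ from a public coin, so its messages carry no indices. Their Theorem 3 shows that one state-independent step sending $C_{\rm dir}$ values can guarantee to remove at most a fraction $C_{\rm dir}/(2d(N-1))$ of the disagreement energy. Uniform perfect matchings attain this bound. Repeating them reaches accuracy $\varepsilon$ with $\Theta(\log(1/\varepsilon))$ values per agent and coordinate.

That bound compares single steps, and all of the competitors are index-free. A protocol that pays for indices can also choose what to average. This leaves a question:

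> ***Over an entire mixing schedule, how many values can an index bit save?***

On the complete graph the answer is governed by

$$\Lambda(b,\varepsilon)=\frac{\ln(1+b/\varepsilon^2)}{b},\qquad \Lambda(0,\varepsilon)=\varepsilon^{-2}. \tag{2}$$

After $v$ values per agent, roughly a $2^{-v}$ fraction of the directions in state space must survive, whichever schedule was used. The index transcript has to select a schedule whose surviving directions nearly miss the actual state. This costs about $\log(1/\varepsilon)$ bits per surviving direction. We show that this cost is both necessary and sufficient.

**Table 1.** Optimal values per agent and coordinate, in the ranges of Theorems 2–4.

| Graph | Index bits $b$ | Values |
|---|---|---|
| Complete | $0$ | $\log_2\min\{N,\varepsilon^{-2}\}\pm O(1)$ |
| Complete | $1$ | $\log_2\log_2(1/\varepsilon)\pm O(1)$ |
| Complete | unlimited | $\Theta\big(\log(2+\log(1/\varepsilon)/\log N)\big)$ |
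| Ring | any | $\Theta(N^2\log(1/\varepsilon))$ |

### 1.1 Contributions

- **A converse for every index budget.** Theorem 1 bounds entire schedules, including those chosen with full knowledge of the state. It holds on every graph and covers both matching and all-neighbor mixing.

- **A matching construction.** Theorem 2 attains the converse on complete graphs within an additive constant. Its main ingredient finishes averaging to accuracy $2^{-\ell}$ with $O(N)$ pair averages, provided the values occur in groups of size about $\ell/\log N$. Theorem 3 shows that the benefit of indices essentially stops at $b=\log_2N$.

- **Optimality of index-free mixing on rings.** Theorem 4 gives one input on which every schedule needs $\Omega(N^3\log(1/\varepsilon))$ pair averages. The ring mixing of ZO-COSMO is thus order-optimal even against free indices.

## 2 Related Work

**Randomized and finite-time gossip.** Independent edge sampling converges at a spectral rate (Boyd et al., 2006). Uniform sampling uses $\Theta(N\log(1/\varepsilon))$ pair averages on the complete graph and $\Theta(N^3\log(1/\varepsilon))$ on the ring (Movassagh et al., 2022). Zhang et al. (2026), the closest work to ours, optimize the one-step rate over public masks and identify the conditional entropy of a support as its description cost. Shi et al. (2016) prove that a fixed schedule averages every input exactly if and only if $N$ is a power of two, at an optimal cost of $\log_2N$ values per agent. The case $b=0$ of Theorem 2 connects these two regimes and holds for every $N$.

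**State-dependent averaging.** Load-balancing rules (Nedić et al., 2009), greedy neighbor selection (Üstebay et al., 2010), and Top-$k$ compressed gossip (Koloskova et al., 2019) use the current state and come with geometric convergence bounds. In droplet mixing, Coviello Gonzalez and Chrobak (2018) characterize the dyadic inputs that pair averages can equalize exactly and give schedules of polynomial length. We treat arbitrary real inputs and charge for the information that the schedule carries about them.

**Lower bounds.** Entropy growth bounds the speed of repeated averaging (Chatterjee et al., 2022; Movassagh et al., 2022). We combine it with a Gaussian rate–distortion argument. On a path, Olshevsky and Tsitsiklis (2010) prove a quadratic round bound for smooth update rules that store one scalar per agent. On a ring, Amir et al. (2025) prove a cubic bound at constant accuracy for arbitrary sequences of single-vertex updates. Our ring bound concerns pair averages and includes the factor $\log(1/\varepsilon)$. Its weighted logarithmic potential is modeled on that of Nash (1958).

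**Construction techniques.** We use the hypercube averaging schedule (Shi et al., 2016) and the binary dilution chain of Thies et al. (2008). Saving a logarithmic factor by sharing a table of long digits is a classical device in addition chains (Pippenger, 1980). Here the table must be built and erased using only averages of the agents' own states.

## 3 Algorithm

An *exchange* averages one coordinate across one edge and sends two values. Algorithm 1 first averages public blocks of $K$ agents, which leaves only about $N/K$ numbers per coordinate to describe. It then announces an approximation to those numbers. The announcement selects a finishing schedule of $O(N)$ exchanges.

**Algorithm 1: Block averaging with an indexed finish**

1. **Input:** $b$, $\varepsilon$, and a public coin.
2. Let $K$ be the least power of two with $K\ge\max\{1,8\Lambda(b,\varepsilon)\}$. If it exceeds $N$, use the largest power of two at most $N$. Set $\varepsilon'=\varepsilon\sqrt K$.
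3. Publicly permute the agents uniformly at random. In every coordinate, average $\lfloor N/K\rfloor$ disjoint blocks of size $K$.
4. If $\rho=N\bmod K$ is positive, average the $\rho$ remaining agents together with $K-\rho$ agents of the first block.
5. The state is now constant on $\lceil N/K\rceil$ public classes. Let $V$ be the space of zero-sum vectors constant on these classes. Stop if $\varepsilon'\ge1$ or $V=\{0\}$.
6. **For each coordinate:**
   - If $\dim V=1$, let $\xi$ be a public unit vector of $V$.
   - Otherwise, announce the point $\xi$ of a public $(\varepsilon'/2)$-net of the unit sphere of $V$ that is closest to the direction of the centered column. If that column is zero, announce any point.
   - Run the schedule that Proposition 1 provides for $\xi$, with $\ell=\log_2(2/\varepsilon')$.

Every state update is of the form (1), so the network average is preserved exactly. The announced approximation is used only to choose the exchanges.

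## 4 Theoretical Analysis

We first fix the accounting and prove the converse. We then treat complete graphs and rings.

### 4.1 Notation

Let $N\ge2$ and $\Pi=I-N^{-1}\mathbf 1\mathbf 1^\top$. Vector norms are Euclidean unless marked. A *schedule* is a finite sequence of steps (1), with supports of any size. Its output is $X^+$, or $x^+$ for a single column, and $C$ is the total number of values sent. Any sequence of exchanges is a schedule. Arithmetic is exact, as in Zhang et al. (2026).

### 4.2 Communication Accounting

**Definition 1.** A protocol on a graph $G$ has a public coin $R$, independent of $X$, and an *index transcript* $Z$. Given $R$, the transcript belongs to a prefix-free set of binary words. It may be any measurable, possibly randomized, function of $(X,R)$. The pair $(R,Z)$ determines a schedule on $G$. The protocol is a *$(v,b,\varepsilon)$-protocol* if, for every $X$,

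$$\mathbb EC\le vNd,\qquad \mathbb E|Z|\le bNd,\qquad \mathbb E\|\Pi X^+\|_F^2\le\varepsilon^2\|\Pi X\|_F^2. \tag{3}$$

Let $v_G^\star(b,\varepsilon)$ be the infimum of the feasible $v$. All bounds below hold for every $d\ge1$.

The case $b=0$ consists of the public schedules, with arbitrary dependence between rounds. For a Top-$k$ rule, $Z$ can be the concatenation of its support fields. All dependence of the schedule on the state is charged, including dependence through earlier value messages. The case $b=\infty$ makes that dependence free.

The transcript is counted once, and the work of computing and distributing it is not charged. This convention strengthens the lower bounds. The upper bounds with $b>0$ assume a scheduler that can see the block averages.

### 4.3 The Index–Value Converse

**Theorem 1.** *Let $0\le b<\infty$ and $0<\varepsilon<1$. On any graph, every $(v,b,\varepsilon)$-protocol satisfies*

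$$2^{-v}\le\frac1N+\frac3{\Lambda(b,\varepsilon)}. \tag{4}$$

*For $b=0$, it satisfies $2^{-v}\le N^{-1}+\varepsilon^2$. Both bounds remain true if each step may apply any nonnegative doubly stochastic matrix to a coordinate, at a cost of one value per nonzero off-diagonal entry.*

*Proof.* See Appendix A.2. ∎

For $\varepsilon^2\ge1/N$, an index-free protocol therefore needs $v\ge\log_2\varepsilon^{-2}-1$. For even $N$, a uniform perfect matching with full supports at least halves the expected energy, so $\lceil\log_2\varepsilon^{-2}\rceil$ rounds suffice. In this regime no public schedule improves on those matchings by more than two values per agent and coordinate.

### 4.4 Complete-Graph Mixing

Fix $\delta\in(0,1)$. The following statement supplies the last step of Algorithm 1.

**Proposition 1.** *Let $1\le\ell\le2N^{1-\delta}$, and let $g$ be the least power of two with $g\ge\max\{1,\ell/\log_2N\}$. Suppose $x\in\mathbb R^N$ is constant on each of $\lfloor N/g\rfloor$ disjoint groups of $g$ agents. Then some sequence of $O_\delta(N)$ exchanges, depending on $x$, gives $\|\Pi x^+\|\le2^{-\ell}\|\Pi x\|$.*

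*Proof.* See Appendix A.4. ∎

**Theorem 2.** *There is a constant $c_\delta$ such that, for $2^{-N^{1-\delta}}\le\varepsilon\le1/2$ and $0\le b\le\log_2N$,*

$$-3\ \le\ v^\star_{K_N}(b,\varepsilon)-\log_2\big(1+\min\{N,\Lambda(b,\varepsilon)\}\big)\ \le\ c_\delta. \tag{5}$$

*Proof.* See Appendix A.5. ∎

When $b\ge\varepsilon$, the quantity $\Lambda$ is of order $\log(1/\varepsilon)/b$ as long as it exceeds one. Between the two extremes in (5), doubling the index budget thus saves about one value. Equivalently, one additional value doubles the number of correct digits.

An exchange can be named with $O(\log N)$ bits, so a short schedule cannot use an arbitrarily long transcript.

**Theorem 3.** *For $\varepsilon$ as in Theorem 2, put $s=\log_2\big(1+\log_2(1/\varepsilon)/\log_2N\big)$. Then*

$$\max\{3/8,\ s-\log_2(1+s)-3\}\ \le\ v^\star_{K_N}(\infty,\varepsilon)\ \le\ s+c_\delta+1. \tag{6}$$

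*Proof.* See Appendix A.6. ∎

**Remark 1.** Throughout this accuracy range, $v^\star_{K_N}(0,\varepsilon)/v^\star_{K_N}(\infty,\varepsilon)=O_\delta(\log N)$. The order is attained at $\varepsilon=1/N$. There, index-free protocols need at least $\log_2N-1$ values, whereas $b=\log_2N$ permits $O(1)$. If each value is charged $\Theta(\log N)$ bits, the total payloads per agent and coordinate are $\Omega(\log^2N)$ and $O(\log N)$, with the transcript included.

### 4.5 Ring Mixing

**Theorem 4.** *Consider the ring with $N\ge6$ agents. Let $t=\lfloor N/6\rfloor$ and $x_i=\cos(2\pi i/N)$. Every sequence of $m$ exchanges satisfies*

$$\|\Pi x^+\|\ge\frac1{57}\,e^{-24m/t^3}\,\|\Pi x\|. \tag{7}$$

*Consequently, for $0<\varepsilon\le1/100$ and every $b\in[0,\infty]$,*

$$v^\star_{\rm ring}(b,\varepsilon)=\Theta\big(N^2\log(1/\varepsilon)\big),$$

*with absolute constants.*

*Proof.* See Appendix A.7. ∎

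## 5 Conclusion

The cost of omitting indices depends on the graph. On a ring it is at most a constant factor. On a complete graph it is given by (5) and can reach a factor $\log N$. The construction identifies the limit of masked pair averaging, and we have not optimized its constants or its number of rounds. The results concern mixing alone, and they exclude operators with auxiliary buffers, such as tree aggregation. It remains open whether the term $\log_2(1+s)$ in (6) can be removed, and how much of the saving is available to support rules that see only a matched pair.

## A Proofs

### A.1 Proof Structure

Appendix A.2 proves the converse. Appendix A.3 gives two averaging routines, which Appendix A.4 combines with a digit table to prove Proposition 1. Appendices A.5 and A.6 complete the accounting on complete graphs. The ring proof is independent of these parts.

A fixed schedule is linear, fixes constant vectors, preserves sums, and does not increase the Euclidean norm. We may therefore design a schedule for an idealized vector that is altered at several moments. The true output differs from the idealized output by at most the sum of the norms of the alterations.

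### A.2 Proof of Theorem 1

Fix a schedule sending $C$ values, and let $B_k$ be the doubly stochastic matrix that it applies to coordinate $k$. Its rows are probability vectors. Let $H$ denote entropy in bits.

A step with matrix $W$ replaces row $p_i$ by $\sum_jw_{ij}p_j$. If row $i$ of $W$ has $n_i$ nonzero off-diagonal entries, then

$$H\Big(\sum_jw_{ij}p_j\Big)\le\sum_jw_{ij}H(p_j)+\log_2(1+n_i)\le\sum_jw_{ij}H(p_j)+n_i.$$

The columns of $W$ sum to one, so the total row entropy grows by at most the number of values sent. It starts at zero. The $Nd$ rows of $B_1,\dots,B_d$ therefore have total entropy at most $C$.

By Jensen's inequality, $\|p\|^2\ge2^{-H(p)}$ for every probability vector $p$. Also $\|\Pi B_k\|_F^2=\|B_k\|_F^2-1$. Hence the map $A=\operatorname{diag}(\Pi B_1,\dots,\Pi B_d)$ satisfies

$$\|A\|_F^2\ge Nd\,2^{-C/(Nd)}-d. \tag{8}$$

Let $X$ have independent standard Gaussian entries, and view it as a vector in $\mathbb R^{Nd}$. The singular values of $A$ lie in $[0,1]$, and $1+\tau u\ge(1+\tau)^u$ for $\tau>0$ and $u\in[0,1]$. For a fixed schedule,

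$$\mathbb E\,e^{-\tau\|AX\|^2/2}=\det(I+\tau A^\top A)^{-1/2}\le(1+\tau)^{-\|A\|_F^2/2}. \tag{9}$$

Condition on $R$, and let $A_z$ be the map selected by the word $z$. Define

$$F_z(X)=2^{-|z|}(1+\tau)^{\|A_z\|_F^2/2}e^{-\tau\|A_zX\|^2/2}.$$

By (9) and Kraft's inequality, $\mathbb EF_Z(X)\le\mathbb E\sum_zF_z(X)\le1$, however $Z$ depends on $X$. Thus $\mathbb E\ln F_Z(X)\le0$, which reads

$$\ln(1+\tau)\,\mathbb E\|A_Z\|_F^2\le2\ln2\;\mathbb E|Z|+\tau\,\mathbb E\|A_ZX\|^2.$$

Apply (3), (8), and convexity of $u\mapsto2^{-u}$, and divide by $Nd$:

$$(2^{-v}-N^{-1})\ln(1+\tau)\le2b\ln2+\tau\varepsilon^2.$$

For $b>0$, take $\tau=b/\varepsilon^2$ and use $1+2\ln2<3$. For $b=0$, divide by $\tau$ and let $\tau\downarrow0$. ∎

### A.3 Two Averaging Routines

**Lemma 1.** *Arrange $2^j$ agents in a line. Suppose the first $\rho$ have arbitrary values and the others form $c$ constant runs. They can be averaged exactly with at most $j\rho/2+c2^j$ exchanges. The schedule depends only on the positions of the runs.*

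*Proof.* At level $i=1,\dots,j$, match the two halves of each aligned interval of length $2^i$. The halves are already constant, so these $2^{i-1}$ exchanges average the interval. Skip intervals contained in one run. Every other interval lies among the first $\rho$ positions or crosses one of at most $c$ boundaries. The cost is at most $\sum_{i=1}^j2^{i-1}(\rho2^{-i}+c)$. ∎

Averaging a largest entry with a smallest one removes energy $(\max x-\min x)^2/2\ge\|\Pi x\|^2/(2N)$. This rule proves Lemma 2 and Proposition 1 whenever the number of agents is bounded. In both proofs we may therefore assume that it is large.

**Lemma 2.** *For every $x\in\mathbb R^n$, some sequence of $O(n)$ exchanges gives $\|\Pi x^+\|\le n^{-1/4}\|\Pi x\|$.*

*Proof.* Normalize so that $\sum_ix_i=0$ and $\|x\|^2=n$. Choose a power of two $n'$ with $n/(2\log_2n)<n'\le n/\log_2n$. Average the $n'$ entries of largest magnitude, using at most $n/2$ exchanges. Their mean, and every other entry, has magnitude at most $\sqrt{n/n'}\le a:=\sqrt{2\log_2n}$. Call the new vector $x$ again, and sort it.

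Build a list of the agents. If the sum listed so far is nonpositive, append the largest remaining entry. Otherwise append the smallest. Since the total is zero, the appended entry is nonnegative in the first case and negative in the second. Every partial sum therefore lies in $[-a,a]$.

Choose a power of two $h$ with $n^{1/3}/2<h\le n^{1/3}$. Cut the list into blocks of length $h$ and a remainder of fewer than $h$ entries. Each block consists of at most two intervals of the sorted order. Form $\tilde x$ by replacing the entries in each interval by their mean. The intervals are disjoint, so their oscillations sum to at most $2a$. Hence $\|x-\tilde x\|\le2a\sqrt h$.

Lemma 1 averages all blocks of $\tilde x$ with at most $2n$ exchanges. Each block mean has magnitude at most $2a/h$, and the remainder has norm at most $a\sqrt h$. Running the same schedule on $x$ gives

$$\|x^+\|\le3a\sqrt h+2a\sqrt n/h\le7an^{1/6}.$$

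For large $n$ this is at most $n^{-1/4}\sqrt n$. ∎

### A.4 Proof of Proposition 1

If $\ell\le\log_2N$, apply Lemma 2 four times. Assume now that $\ell>\log_2N$, so $2\le g<2\ell/\log_2N$. Normalize so that $\sum_ix_i=0$ and $\|x\|=1$. Constants in this proof may depend on $\delta$. Set

$$\kappa=\lceil\log_2N\rceil,\quad \beta=\Big\lfloor\frac\delta2\log_2N\Big\rfloor,\quad Q=2^\beta,\quad D=\lceil\ell/\beta\rceil,\quad J=\beta D+3\kappa,\quad \eta=2^{-J}.$$

For large $N$ we have $2\le\beta\le\kappa-2$ and $D=O(g)$. Let $n_0$ and $n_1$ be the least powers of two satisfying

$$n_0\ge2Q\beta D(\kappa+1)+2g+8,\qquad n_1\ge n_0+2Q(J+1).$$

Then $n_1=O(N^{1-\delta/2}\log N)$, so $n_1\log N=o(N)$.

A *register of amplitude $w$* is an ordered pair of agents holding $(w,-w)$. We use three operations.

- *Clear:* one exchange turns a register into two zeros.
- *Mix:* two exchanges turn registers of amplitudes $w,w'$ into two registers of amplitude $(w+w')/2$.
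- *Split:* mix with a zero register, obtaining two registers of amplitude $w/2$.

The plan is to build a small workspace that produces registers of prescribed amplitude, and to use them to cancel the sum of each group.

**Step 1: Build the workspace.** Sort the agents, keeping each group contiguous. Average the top $n_1$ agents, obtaining a value $p$, and the bottom $n_1$, obtaining $-p'$.

The sum of the $j$ largest entries is concave in $j$, vanishes at $0$ and $N$, and has maximum $\|x\|_1/2\ge1/2$. At $j=n_1\le N/2$ it is therefore at least $n_1/(2N)$. By symmetry,

$$\frac1{2N}\le p,p'\le1.$$

Any target $-p'+(p+p')\theta$ with $\theta\in[0,1]$ can now be produced within $2\eta$. Choose binary digits with $|\theta-\sum_{j=1}^J\theta_j2^{-j}|\le\eta$. Start with an unused agent holding $-p'$. For $j=J,\dots,1$, average it with an unused agent holding $p$ if $\theta_j=1$, and $-p'$ otherwise. This chain uses $J+1$ agents.

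Use $2(Q-1)$ chains to produce *source registers* of amplitudes

$$a\,2^{1-2\kappa}=a\eta\,2^{\beta D+\kappa+1},\qquad a=1,\dots,Q-1. \tag{10}$$

These amplitudes are at most $1/(2N)$ because $\beta\le\kappa-2$.

Next select $n_0-1$ unused agents whose sum $\sigma$ lies in $[-p,p']$. To do so, start from $\sigma=0$, add a $p$ whenever $\sigma+p\le p'$, and otherwise add a $-p'$. Produce the target $-\sigma$ with one more chain. The definition of $n_1$ ensures that neither supply runs out.

In the idealized vector, replace each chain output by its target. This changes the vector by at most $4Q\eta$ in $\ell_1$ norm. Average the $n_0-1$ selected agents with the agent holding $-\sigma$, obtaining $n_0$ zeros.

The *workspace* consists of these zeros and the sources, so its sum is zero. Release fewer than $g$ zeros so that the number of agents outside the workspace is a multiple of $g$. This step costs $O(n_1\log N)$ exchanges.

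**Step 2: Shrink and round the other agents.** At most $2n_1+3g$ agents lie outside untouched groups. Average those not in the workspace in blocks of size $g$, at cost $O(n_1\log N)$. The agents outside the workspace now form $n$ constant groups of size $g$, where

$$N^\delta\le\frac N{2g}\le n\le\frac Ng.$$

An average of two groups can be performed with $g$ exchanges and leaves both groups constant. Apply Lemma 2 to the $n$ group values $\lceil20/\delta\rceil$ times. This costs $O(N)$ exchanges and multiplies their disagreement by at most $N^{-5}$.

The sum outside the workspace has magnitude at most $4Q\eta$. Subtract its mean from those agents in the idealized vector, an alteration of norm at most $4Q\eta$. Their entries now have sum zero and norm at most $2N^{-5}$.

Let $y_1,\dots,y_n$ be the group values. Round each partial sum $g(y_1+\dots+y_i)$ toward zero to a multiple $t_i$ of $\eta$. Then

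$$t_0=t_n=0,\qquad |t_i|\le2N^{-9/2}<2^{-3\kappa}=\eta Q^D. \tag{11}$$

Replace $y_i$ by $(t_i-t_{i-1})/g$, an alteration of norm at most $\eta\sqrt N$. All alterations together have norm at most

$$(8Q+\sqrt N)\eta\le2^{-\beta D}\le2^{-\ell}. \tag{12}$$

It remains to bring the idealized vector exactly to zero with $O(N)$ exchanges.

**Step 3: Produce the amplitudes $t_i$.** Split each source $\beta D$ times, setting one copy aside each time, and clear the final surplus copy. By (10), we now have one register of amplitude $2^\kappa u_{a,e}$ for each *type*

$$u_{a,e}=a\eta2^e,\qquad 1\le a<Q,\quad 1\le e\le\beta D.$$

To serve a request for amplitude $u_{a,e}$, repeatedly split a smallest stored register of that type until this amplitude appears, and hand over one copy. Splitting preserves total amplitude, so each type can serve $2^\kappa\ge N$ requests.

Between requests, the stored amplitudes of a type are distinct powers of two times $u_{a,e}$, as in a binary counter. A type therefore occupies at most $\kappa+1$ registers at any time. Each split creates one additional register, so $r$ requests require at most $r+\kappa$ splits.

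By (11), we can write $|t_i|=\eta\sum_{j=0}^{D-1}a_jQ^j$ with $0\le a_j<Q$. Put $e_j=D+(\beta-1)j$. These exponents are distinct and lie in $[1,\beta D]$.

Start with a zero register as an accumulator. For $j=0,\dots,D-1$, mix it with a register of amplitude $a_j\eta2^{e_j}$, using a zero register if $a_j=0$, and clear one of the two copies. The final amplitude is

$$\sum_{j=0}^{D-1}a_j\eta\,2^{e_j}2^{-(D-j)}=\eta\sum_{j=0}^{D-1}a_jQ^j=|t_i|.$$

Reversing the order of the pair, if necessary, gives amplitude $t_i$. Each $t_i$ requests any one type at most once, so no type is exhausted. Producing $t_1,\dots,t_n$ on demand costs $O(nD+Q\beta D\kappa)=O(N)$ exchanges in total.

**Step 4: Cancel the groups.** Before processing group $i$, maintain one *carry* agent holding $t_{i-1}$. Initially any zero agent serves.

Produce the register $(t_i,-t_i)$. Form a block of $2g$ agents from group $i$, the carry, the agent holding $-t_i$, and $g-2$ zeros. Its sum is

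$$(t_i-t_{i-1})+t_{i-1}-t_i=0.$$

The block has at most four constant runs, so Lemma 1 turns it into zeros with at most $8g$ exchanges. The agent holding $t_i$ becomes the carry.

Zeros are reused. The stored types occupy at most $2Q\beta D(\kappa+1)$ agents, and all other operations need at most $g+5$ workspace agents at once. The choice of $n_0$ therefore provides enough zeros throughout.

After group $n$, the carry is $t_n=0$. Clear all stored registers. The idealized vector is now zero, and the total cost is $O(N)$. By (12), the true output has norm at most $2^{-\ell}$. ∎

### A.5 Proof of Theorem 2

Put $\lambda=\min\{N,\Lambda\}$. Theorem 1 gives $2^v\ge\max\{1,\lambda/4\}\ge(1+\lambda)/5$, which proves the lower bound.

For $N<4$ we have $\varepsilon\ge1/8$, and a bounded number of uniformly random exchanges per coordinate suffices. For $N\ge4$ we analyze Algorithm 1 on one coordinate.

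**Public stage.** By Lemma 1, steps 3 and 4 use at most $\frac N2\log_2K+N$ exchanges, or $\log_2K+2$ values per agent. Every resulting class has size $K$, except possibly one of size $\rho$. Thus

$$r:=\dim V=\lceil N/K\rceil-1\le(N-1)/K.$$

Let $B$ be the matrix of these steps for a fixed ordering. The matrix $\Pi B$ has rank at most $r$ and norm at most one. A uniform permutation of a zero-sum vector $x$ has second-moment matrix $\|x\|^2\Pi/(N-1)$. The expected disagreement energy after the public stage is therefore

$$\frac{\|\Pi B\|_F^2}{N-1}\|x\|^2\le\frac{\|x\|^2}K.$$

It suffices to reduce the remaining disagreement by the factor $\varepsilon'=\varepsilon\sqrt K$. If $\varepsilon'\ge1$ or $r=0$, we are done. Otherwise $\ell=\log_2(2/\varepsilon')$ satisfies $1<\ell\le N^{1-\delta}+1$. In both cases below we verify the index budget and the inequality $\ell\le K\log_2N$.

**Case $K<8\Lambda$.** Here $K$ is the largest power of two at most $N$. Hence $r=1$ and no index is sent. Moreover $K\log_2N\ge2K\ge N+1\ge\ell$.

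**Case $K\ge8\Lambda$.** Since $\varepsilon'<1$, we have $b>0$. With $T=b/\varepsilon^2$,

$$1>\varepsilon'^2\ge8\ln(1+T)/T.$$

This forces $T>1$, and then $\varepsilon'^{-2}\le T/4$. Consequently

$$\log_2(10/\varepsilon')\le\log_2(5\sqrt T)\le8\ln(1+T)=8b\Lambda\le bK. \tag{13}$$

In particular $\ell\le bK\le K\log_2N$. By the volume bound, the net can be chosen with at most $(1+4/\varepsilon')^r\le(5/\varepsilon')^r$ points. A fixed-length name for a point uses at most $r\log_2(10/\varepsilon')\le bN$ bits, by (13).

**Finishing stage.** The inequality $\ell\le K\log_2N$ implies that the group size $g$ of Proposition 1 divides $K$. Every vector of $V$ therefore satisfies its hypothesis. The selected schedule uses $O_\delta(N)$ exchanges and maps $\xi$ to a vector of norm at most $\varepsilon'/2$.

If $r=1$, linearity gives the same contraction on all of $V$. Otherwise the normalized centered column is within $\varepsilon'/2$ of $\xi$, so its output has norm at most $\varepsilon'$. The total cost is $\log_2K+O_\delta(1)$ values per agent, and $K\le16(1+\lambda)$. ∎

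### A.6 Proof of Theorem 3

Write $u=\log_2(1/\varepsilon)/\log_2N$, so $u\le N$ and $2^s=1+u$. For $b=\log_2N$,

$$\Lambda\le\frac{\ln(1+b)+2\ln(1/\varepsilon)}b\le1+2u.$$

Theorem 2 gives the upper bound.

For the lower bound, take any $(v,\infty,\varepsilon)$-protocol. Replace its transcript by the list of exchanges in each coordinate, ending each list with a stop symbol. These lists determine the output, since exchanges in different coordinates commute. A symbol needs at most $3\log_2N$ bits, and there are $C/2+d$ symbols.

The result is a $(v,b,\varepsilon)$-protocol with $b=\frac32(v+1)\log_2N\ge1$. For this budget,

$$\Lambda\ge\frac{2\ln(1/\varepsilon)}b\ge\frac{0.9\,u}{v+1}.$$

Theorem 1 gives $(v+1)2^v\ge u/5$. Since also $(v+1)2^v\ge1$, we obtain $(v+1)2^v\ge2^s/6$. Either $v\ge s$, or $2^v\ge2^s/(6(1+s))$. In both cases $v\ge s-\log_2(1+s)-3$.

Finally, give each column equally many entries $1$ and $-1$, with one zero if $N$ is odd. At most $C$ entries are touched, so $\|\Pi X^+\|_F^2\ge\|X\|_F^2-C$. Hence $v\ge(1-\varepsilon^2)(N-1)/N\ge3/8$. ∎

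### A.7 Proof of Theorem 4

Fix any sequence of exchanges. For the analysis, apply it also to the auxiliary vector $y_i=\sin(2\pi i/N)$. The points $z_i=(x_i,y_i)$ start at the vertices of a regular polygon and remain in the unit disk. We show that this polygon loses area slowly, which prevents it from becoming thin in the $x$ direction.

**Areas remain nonnegative.** For distinct cyclically ordered agents $i,j,k$, let $\Delta_{ijk}$ be the signed area of the triangle $z_iz_jz_k$. Initially all these areas are positive.

An exchange involving two agents of the triple makes its area zero. An exchange involving exactly one replaces the area by the mean of two old areas: its own, and the one obtained by substituting the exchange partner. The partner is adjacent and outside the triple, so this substitution preserves cyclic order. Other exchanges leave the area unchanged. Thus all areas remain nonnegative.

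**The potential.** Take the arcs

$$I_1=\{1,\dots,t\},\qquad I_2=\{2t+1,\dots,3t\},\qquad I_3=\{4t+1,\dots,5t\}.$$

Agents in different arcs are at ring distance at least $t+1>N/6$. No edge meets two arcs, so triangles with one vertex in each arc keep positive area. Initially their sides have length at least one and their circumradius is one, so their areas are at least $1/4$.

Give the $j$-th agent of each arc the weight $\min\{j,t+1-j\}^2/S$, where

$$S=\sum_{j=1}^t\min\{j,t+1-j\}^2\ge2\int_0^{t/2}u^2\,du=\frac{t^3}{12}.$$

Give all other agents weight zero, and denote the weights by $\pi_i$. Each arc has total weight one, and $\pi_i\le12/t$. For adjacent agents, $(\sqrt{\pi_i}-\sqrt{\pi_{i'}})^2\le1/S$. Define

$$\Phi=\sum_{i\in I_1,\ j\in I_2,\ k\in I_3}\pi_i\pi_j\pi_k\ln\Delta_{ijk}.$$

Initially $\Phi\ge\ln(1/4)$.

**One exchange.** Let $a,a'\ge0$ with $a+a'>0$, and put $\alpha=a/(a+a')$. Let $U,U'\ge0$ be positive whenever their respective weights $a,a'$ are positive. Concavity of the logarithm gives

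$$\ln\frac{U+U'}2\ge\alpha\ln\frac U{2\alpha}+(1-\alpha)\ln\frac{U'}{2(1-\alpha)},$$

where terms of weight zero are omitted. Since $\ln u\le u-1$, we have $\alpha\ln(2\alpha)+(1-\alpha)\ln(2-2\alpha)\le(2\alpha-1)^2$. Therefore

$$(a+a')\ln\frac{U+U'}2-a\ln U-a'\ln U'\ \ge\ -\frac{(a-a')^2}{a+a'}\ \ge\ -2(\sqrt a-\sqrt{a'})^2. \tag{14}$$

Suppose the exchanged edge $\{i,i'\}$ meets $I_1$. For each $j\in I_2$ and $k\in I_3$, apply (14) with $a=\pi_i$, $a'=\pi_{i'}$, $U=\Delta_{ijk}$, and $U'=\Delta_{i'jk}$. Averaging over $j,k$ shows that $\Phi$ decreases by at most $2/S\le24/t^3$. The other arcs are symmetric, and an edge meeting no arc leaves $\Phi$ unchanged. After $m$ exchanges,

$$e^\Phi\ge\tfrac14e^{-24m/t^3}. \tag{15}$$

**From area to disagreement.** Since $|y_i^+|\le1$, the determinant formula gives $\Delta_{ijk}\le|x_i^+|+|x_j^+|+|x_k^+|$. By Jensen's inequality and Cauchy–Schwarz,

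$$e^\Phi\le\sum_i\pi_i|x_i^+|\le\Big(3\sum_i\pi_i(x_i^+)^2\Big)^{1/2}\le\frac6{\sqrt t}\|x^+\|.$$

The initial vector has sum zero and $\|x\|^2=N/2\le11t/2$. Combining this with (15) and $24\sqrt{11/2}<57$ proves (7).

**Communication cost.** Give every coordinate this input. Inequality (7) holds for every realized schedule, however it was selected. Square it, average over coordinates and randomness, and apply Jensen's inequality. The mean number of exchanges per coordinate is at most $vN/2$, so

$$v\ge\frac{t^3}{12N}\ln\frac1{57\varepsilon}.$$

For the upper bound, average a uniformly random ring edge in every coordinate. The ring Laplacian has second eigenvalue $4\sin^2(\pi/N)\ge16/N^2$. Each step therefore multiplies the expected disagreement energy by at most $1-8/N^3$. After $\lceil N^3\ln(1/\varepsilon)/4\rceil$ steps, (3) holds with $b=0$ and $v=O(N^2\log(1/\varepsilon))$. ∎
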